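\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ML}{\mathcal{ML}}
\newcommand{\MINC}{\mathcal{MINC}}
\newcommand{\nop}{\triangledown}
\newcommand{\MLN}{\ML(\nop)}
\newcommand{\MINCN}{\MINC(\nop)}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\lit}{lit}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\Fib}{Fib}
\DeclareMathOperator{\All}{All}
\DeclareMathOperator{\test}{test}
\DeclareMathOperator{\key}{key}

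\title{The succinctness of modal logic with inclusion atoms\\ and shared subformulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under lax team semantics, modal inclusion logic and modal logic with the nonemptiness operator have equal expressive power. Hella and Stumpf, who proved this, also showed that defining an $n$-ary inclusion atom takes $2^n$ occurrences of the operator. In this paper we determine how far their bound can be improved. For formulas written as strings, the least number of literals in a definition is $(1+o(1))\,n2^n$. If repeated subformulas are counted only once, the exponential bound fails: $O(n^2)$ subformulas suffice. We prove that in this measure the gap runs in the opposite direction and is doubly exponential: a formula with the nonemptiness operator and $5n+6$ distinct subformulas can require $2^{2^n-n-1}$ distinct subformulas in modal inclusion logic. A doubly exponential blow-up is always sufficient. Furthermore, we show that satisfiability with only unary inclusion atoms is PSPACE-complete for strings, which answers a question of Hella and Stumpf, and NEXPTIME-complete when subformulas may be shared.
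\end{abstract}

\section{Introduction}

In team semantics a modal formula is evaluated on a set $T$ of nodes of a Kripke model, called a \emph{team}. This makes room for formulas that relate different nodes to each other. The \emph{inclusion atom}
\[
\alpha_1\ldots\alpha_n\subseteq\beta_1\ldots\beta_n ,
\]
whose arguments are formulas of basic modal logic $\ML$, says that each tuple of truth values taken by the left-hand side in $T$ is also taken by the right-hand side in $T$. The formula $\nop\varphi$, built with the \emph{nonemptiness operator}, says that $\varphi$ holds in a nonempty part of $T$, unless $T$ is empty. Adding the atoms to $\ML$ gives modal inclusion logic $\MINC$, and adding the operator gives $\MLN$.

Modal team semantics goes back to V\"a\"an\"anen \cite{vaananen}, and inclusion atoms were brought to team semantics by Galliani \cite{galliani}. Hella and Stumpf \cite{HS} proved that $\MINC$ and $\MLN$ define the same classes of models with teams. They also proved that every formula of $\MLN$ equivalent to $p_1\ldots p_n\subseteq q_1\ldots q_n$ has at least $2^n$ occurrences of $\nop$. This parallels the lower bound of Hella, Luosto, Sano and Virtema \cite{HLSV} for dependence atoms. The paper \cite{HS} ends by observing that unary inclusion atoms already give the full expressive power, and by asking for the complexity of satisfiability when only these are allowed. With atoms of unbounded arity the problem is EXPTIME-complete \cite{HKMV}.

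Later, L\"uck and Vilander \cite{LV} proved exponential lower bounds for inclusion and several other atoms in the existential fragment of propositional team logic, and polynomial upper bounds when contradictory negation is freely available. Yang \cite{yang} and Anttila, H\"aggblom and Yang \cite{AHY} axiomatised the propositional and modal logics of inclusion atoms. They reduce $n$-ary atoms to unary ones by a conjunction over all $2^n$ tuples of truth values. Written with $\nop$, this conjunction has $2n\cdot 2^n$ literals.

The lower bounds just mentioned count occurrences in the syntax tree. There are, however, two common ways of measuring a formula:
\begin{itemize}
\item its \emph{length} counts the nodes of the syntax tree;
\item its \emph{size} counts distinct subformulas, so that the formula is stored as a directed acyclic graph in which repeated subformulas are shared.
\end{itemize}
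Size is the measure that governs the usual arguments of modal logic, such as filtration and tableau procedures. For instance, satisfiability of $\ML$ stays in PSPACE when subformulas are shared \cite{HSS}. It is therefore natural to ask whether the bound of \cite{HS} can be strengthened to a bound on size.

Our first main result shows that it cannot. The $n$-ary inclusion atom has a definition of size $O(n^2)$ in $\MLN$, and also one of size $O(n^2)$ that uses only the unary atoms $p_k\subseteq q_k$. No new proposition symbols are needed. Hence every formula of $\MINC$ translates to $\MLN$ with at most quadratic growth in size. The construction sorts the nodes by the first position at which the two sides of the atom differ, an idea borrowed from the colour reduction of Cole and Vishkin \cite{CV}.

For length, on the other hand, the bound can be improved, and our second result gives its final asymptotic form. Every definition of the atom in $\MLN$ has at least $n2^n$ literals, and $(n+O(\log^* n))2^n$ literals are enough.

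Our third result concerns the translation from $\MLN$ to $\MINC$, which in \cite{HS} passes through Hintikka-formulas and comes with no estimate. We exhibit a formula of $\MLN$ of size $5n+6$ such that every equivalent formula of $\MINC$ has size at least $2^{2^n-n-1}$, whatever the arity of its atoms. The same bound holds for the formula
\[
\nop\Box\Diamond\Box(p_1\ldots p_n\subseteq q_1\ldots q_n),
\]
which has a single $\nop$ and a single atom. For both formulas the bound is optimal up to a factor $2^{O(n)}$, and no formula of size $s$ needs more than length $2^{2^{O(s)}}$.

Finally, we turn to the question raised in \cite{HS}. Satisfiability with unary atoms is PSPACE-complete for formulas written as strings. With shared subformulas it is NEXPTIME-complete, already for formulas of modal depth one with two distinct unary atoms.

Taken together, the results show that the advantage of inclusion atoms over the nonemptiness operator depends on the way formulas are stored. Once subformulas are shared, $\MLN$ is at most quadratically less succinct than $\MINC$, and on some formulas it is doubly exponentially more succinct.

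\section{Basic definitions and preliminaries}

We begin this section by recalling the logics. We then fix the measures of formulas, and prove a normal form that will be used for two of the upper bounds.

\subsection{Syntax and team semantics}

\begin{definition}
The formulas of $\MINCN$ are given by
\[
\varphi ::= p\mid\neg p\mid(\varphi\land\varphi)\mid(\varphi\lor\varphi)\mid\Diamond\varphi\mid\Box\varphi\mid\nop\varphi\mid\alpha_1\ldots\alpha_n\subseteq\beta_1\ldots\beta_n ,
\]
where $p$ is a proposition symbol and the \emph{arguments} $\alpha_i,\beta_i$ contain neither $\nop$ nor $\subseteq$. The number $n\ge1$ is the \emph{arity} of the atom. The fragment without $\nop$ is $\MINC$, the fragment without $\subseteq$ is $\MLN$, and the fragment without either is $\ML$.
\end{definition}

For $\alpha\in\ML$ we write $\neg\alpha$ for the negation normal form of the negation of $\alpha$, and we put $\alpha^1:=\alpha$ and $\alpha^0:=\neg\alpha$. We use the abbreviations $\top:=p\lor\neg p$, $\bot:=p\land\neg p$ and $\alpha\leftrightarrow\beta:=(\alpha\land\beta)\lor(\neg\alpha\land\neg\beta)$. Empty conjunctions and disjunctions are omitted, or read as $\top$ and $\bot$ if they stand alone.

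Let $K=(W,R,V)$ be a Kripke model. For $\alpha\in\ML$ and $w\in W$, let $\alpha(w)\in\{0,1\}$ be the truth value of $\alpha$ at $w$ in the usual Kripke semantics. For a tuple $\bar\alpha$ we define $\bar\alpha(w)$ componentwise. A node with $\alpha(w)=1$ is called an \emph{$\alpha$-node}. The set of successors of the nodes in $T\subseteq W$ is denoted by $R[T]$. We write $T[R]S$ if $S\subseteq R[T]$ and each node of $T$ has a successor in $S$.

\begin{definition}
The (lax) team semantics is given by the following clauses.
\begin{align*}
K,T&\models p^c &&\iff\quad p(w)=c\text{ for all }w\in T\qquad(c\in\{0,1\})\\
K,T&\models\varphi\land\psi &&\iff\quad K,T\models\varphi\text{ and }K,T\models\psi\\
K,T&\models\varphi\lor\psi &&\iff\quad K,T_1\models\varphi\text{ and }K,T_2\models\psi\text{ for some }T_1\cup T_2=T\\
K,T&\models\Diamond\varphi &&\iff\quad K,S\models\varphi\text{ for some $S$ with }T[R]S\\
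K,T&\models\Box\varphi &&\iff\quad K,R[T]\models\varphi\\
K,T&\models\nop\varphi &&\iff\quad T=\emptyset,\text{ or }K,S\models\varphi\text{ for some nonempty }S\subseteq T\\
K,T&\models\bar\alpha\subseteq\bar\beta &&\iff\quad\text{for each $w\in T$ there is $v\in T$ with }\bar\alpha(w)=\bar\beta(v)
\end{align*}
In the last clause we call $v$ a \emph{witness} for $w$.
\end{definition}

We omit $K$ when it is clear from the context. Two formulas are \emph{equivalent} if they hold in the same teams of all Kripke models. A formula is \emph{satisfiable} if it holds in a nonempty team of some model. The following facts are used throughout. The inductive proofs of (b) and (c) given in \cite{HS} for $\MINC$ and $\MLN$ together cover all cases of $\MINCN$.

\begin{proposition}[\cite{HS}]\label{basic}
Let $\alpha\in\ML$ and $\varphi\in\MINCN$.
\begin{enumerate}[(a)]
\item Flatness: $T\models\alpha$ if and only if every node of $T$ is an $\alpha$-node.
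\item Closure under unions: if $T_i\models\varphi$ for all $i\in I$, then $\bigcup_{i\in I}T_i\models\varphi$.
\item The empty team property: $\emptyset\models\varphi$.
\end{enumerate}
\end{proposition}

In particular, for $\alpha\in\ML$ both $\nop\alpha$ and $\top\subseteq\alpha$ say that the team is empty or contains an $\alpha$-node.

\subsection{Length and size}

Literals are the leaves of syntax trees, and the arguments of an inclusion atom are its immediate subformulas.

\begin{definition}
The \emph{length} $|\varphi|$ is the number of nodes in the syntax tree of $\varphi$, and $\lit(\varphi)$ is the number of its leaves. The \emph{size} $\size(\varphi)$ is the number of distinct subformulas of $\varphi$, where an atom of arity $n$ is counted with weight $2n$.
\end{definition}

The weight accounts for the edges from an atom to its arguments. Our lower bound on size will not make use of it. An immediate induction gives $|\varphi|<2^{\size(\varphi)}$.

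The next construction is the recursive form of the case distinction over truth values by which dependence atoms are usually defined; see \cite{vaananen,LV}.

\begin{definition}
For $\alpha_1,\ldots,\alpha_m\in\ML$ and $\theta\in\MINCN$ we define $\Fib(\alpha_1,\ldots,\alpha_m;\theta)$ to be $\theta$ if $m=0$, and otherwise
\[
(\alpha_1\land\theta')\lor(\neg\alpha_1\land\theta'),\qquad\text{where }\theta'=\Fib(\alpha_2,\ldots,\alpha_m;\theta).
\]
The \emph{$\bar\alpha$-fibres} of a team $T$ are the sets $\{w\in T\mid\bar\alpha(w)=\bar a\}$ for $\bar a\in\{0,1\}^m$.
\end{definition}

\begin{lemma}\label{fib}
Let $\bar\alpha$ be an $m$-tuple of $\ML$-formulas.
\begin{enumerate}[i)]
\item $T\models\Fib(\bar\alpha;\theta)$ if and only if every nonempty $\bar\alpha$-fibre of $T$ satisfies $\theta$.
\item $\Fib(\bar\alpha;\theta)$ has at most $3m$ subformulas besides those of $\theta$, $\alpha_i$ and $\neg\alpha_i$.
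\item If $\lit(\alpha_i)\le\ell$ for all $i$, then $\lit(\Fib(\bar\alpha;\theta))\le2^m(\lit(\theta)+2\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By flatness, the only possible split for $(\alpha_1\land\theta')\lor(\neg\alpha_1\land\theta')$ is the split into the two $\alpha_1$-fibres. Thus (i) follows by induction on $m$ and the empty team property. Each step of the recursion adds two conjunctions and one disjunction, which gives (ii). The syntax tree consists of $2^m$ copies of $\theta$ and $2(2^m-1)$ copies of formulas $\alpha_i$ and $\neg\alpha_i$, which gives (iii).
\end{proof}

\subsection{A normal form}

It is known that formulas of modal team logics can be written as Boolean combinations of statements of the form ``all nodes satisfy $\alpha$'' and ``some node satisfies $\gamma$''; see \cite{KMSV15,luck}. We need a version with explicit bounds. For $\alpha\in\ML$ and a finite set $\Gamma\subseteq\ML$, we say that a team \emph{matches} $(\alpha,\Gamma)$ if it consists of $\alpha$-nodes and contains a $\gamma$-node for every $\gamma\in\Gamma$.

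\begin{lemma}\label{nf}
Let $\varphi\in\MLN$ have length $\ell$ and $k$ occurrences of $\nop$. There is a set $N(\varphi)$ of at most $2^k$ pairs such that $T\models\varphi$ if and only if $T$ matches some pair in $N(\varphi)$. For every $(\alpha,\Gamma)\in N(\varphi)$ the following hold:
\begin{enumerate}[i)]
\item every $\gamma\in\Gamma$ implies $\alpha$;
\item $|\Gamma|\le k$, $|\alpha|\le3\ell$, and $|\gamma|\le3\ell^2$ for all $\gamma\in\Gamma$;
\item the modal depth of each formula in $\Gamma\cup\{\alpha\}$ is at most that of $\varphi$.
\end{enumerate}
Moreover, the pairs in $N(\varphi)$ are the outputs of a nondeterministic algorithm that runs in time polynomial in $\ell$.
\end{lemma}

\begin{proof}
For a literal $\varphi$ let $N(\varphi)=\{(\varphi,\emptyset)\}$. With $(\alpha_i,\Gamma_i)$ ranging over $N(\psi_i)$, the remaining sets consist of the following pairs:
\begin{align*}
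N(\psi_1\land\psi_2)&:\quad\bigl(\alpha_1\land\alpha_2,\ \{\gamma\land\alpha_2\mid\gamma\in\Gamma_1\}\cup\{\alpha_1\land\gamma\mid\gamma\in\Gamma_2\}\bigr),\\
N(\psi_1\lor\psi_2)&:\quad\bigl(\alpha_1\lor\alpha_2,\ \Gamma_1\cup\Gamma_2\bigr),\\
N(\Diamond\psi_1)&:\quad\bigl(\Diamond\alpha_1,\ \{\Diamond\gamma\mid\gamma\in\Gamma_1\}\bigr),\\
N(\Box\psi_1)&:\quad\bigl(\Box\alpha_1,\ \{\Box\alpha_1\land\Diamond\gamma\mid\gamma\in\Gamma_1\}\bigr),\\
N(\nop\psi_1)&:\quad\bigl(\top,\ \Gamma_1\cup\{\alpha_1\}\bigr),\text{ and in addition }(\bot,\emptyset).
\end{align*}
The bound $2^k$ and conditions (i)--(iii) follow by induction, and the definition itself is the required algorithm.

We prove the equivalence by induction on $\varphi$. In each case a team satisfying $\varphi$ clearly matches one of the listed pairs, so assume that $T$ matches one of them.
\begin{enumerate}[-]
\item For $\psi_1\land\psi_2$, the team $T$ matches both $(\alpha_1,\Gamma_1)$ and $(\alpha_2,\Gamma_2)$.
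\item For $\psi_1\lor\psi_2$, let $T_i$ be the set of $\alpha_i$-nodes of $T$. Then $T=T_1\cup T_2$, and $T_i$ matches $(\alpha_i,\Gamma_i)$ by (i).
\item For $\Diamond\psi_1$, let $S$ be the set of $\alpha_1$-nodes of $R[T]$. Then $T[R]S$, and $S$ matches $(\alpha_1,\Gamma_1)$ by (i).
\item For $\Box\psi_1$, the team $R[T]$ matches $(\alpha_1,\Gamma_1)$.
\item For $\nop\psi_1$, either $T$ matches $(\bot,\emptyset)$ and is empty, or the $\alpha_1$-nodes of $T$ form a nonempty team that matches $(\alpha_1,\Gamma_1)$ by (i).
\end{enumerate}
In each case the induction hypothesis yields $T\models\varphi$.
\end{proof}

\section{Inclusion atoms with shared subformulas}

In this section we construct definitions of small size for inclusion atoms. Fix an atom $\bar\alpha\subseteq\bar\beta$ of arity $n$.

The difficulty is that a node and its witness have to be sent to the same fibre, the first by its value of $\bar\alpha$ and the second by its value of $\bar\beta$. A shared subformula does not know the branch through which it was reached, so it must be able to tell the two roles apart by itself. Suppose, however, that $\alpha_k(w)=c$ and $\beta_k(w)\ne c$. Then every witness $v$ for $w$ has $\beta_k(v)=c$, and so the single formula $\beta_k$ separates the roles.

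We carry out this idea for an interval of positions instead of a single position $k$, since the extra generality is needed in the next section.

\begin{definition}\label{block}
Let $J=\{a+1,\ldots,b\}$, where $0\le a<b\le n$, and let $\bar c\in\{0,1\}^J$. We define
\begin{align*}
\rho_{J,\bar c}&:=\bigwedge_{i\in J}\beta_i^{c_i},\\
\delta_{J,\bar c}&:=\bigwedge_{i\le a}(\alpha_i\leftrightarrow\beta_i)\ \land\ \bigwedge_{i\in J}\alpha_i^{c_i}\ \land\ \neg\rho_{J,\bar c},\\
\theta_{J,\bar c}&:=\neg\delta_{J,\bar c}\lor\Fib(\mu_{b+1},\ldots,\mu_n,\beta_1,\ldots,\beta_a;\ \nop\rho_{J,\bar c}),
\end{align*}
where $\mu_i:=(\rho_{J,\bar c}\land\beta_i)\lor(\neg\rho_{J,\bar c}\land\alpha_i)$.
\end{definition}

\begin{lemma}\label{blocklemma}
$T\models\theta_{J,\bar c}$ if and only if every $\delta_{J,\bar c}$-node of $T$ has a witness in $T$. If $J=\{k\}$, the same holds when $\nop\rho_{J,\bar c}$ is replaced by $\alpha_k\subseteq\beta_k$.
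\end{lemma}

\begin{proof}
We drop the subscripts $J,\bar c$. Let $\key(w)$ be the value at $w$ of the tuple
\[
\mu_{b+1},\ldots,\mu_n,\beta_1,\ldots,\beta_a .
\]
If $w$ is a $\delta$-node, then $\bar\alpha(w)$ equals $\bar c$ on $J$, and $\key(w)$ lists the components of $\bar\alpha(w)$ outside $J$. If $v$ is a $\rho$-node, then $\bar\beta(v)$ equals $\bar c$ on $J$, and $\key(v)$ lists the components of $\bar\beta(v)$ outside $J$, in the same order. Hence, for every $\delta$-node $w$ and every node $v$,
\begin{equation}\label{star}
v\text{ is a witness for }w\quad\iff\quad v\text{ is a $\rho$-node and }\key(v)=\key(w).
\end{equation}

Assume first that $T\models\theta$, and let $T_2\subseteq T$ be the team assigned to the second disjunct. Every $\delta$-node $w$ of $T$ lies in $T_2$. By Lemma~\ref{fib}, the fibre of $T_2$ containing $w$ satisfies $\nop\rho$, and so it contains a $\rho$-node. By \eqref{star}, this node is a witness for $w$.

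Assume then that every $\delta$-node of $T$ has a witness in $T$. Let $T_1$ be the set of $\neg\delta$-nodes of $T$, and let $T_2$ consist of the $\delta$-nodes of $T$ together with one witness in $T$ for each. By \eqref{star}, each nonempty fibre of $T_2$ contains both a $\delta$-node and a $\rho$-node. Thus it satisfies $\nop\rho$, and the split $T=T_1\cup T_2$ shows that $T\models\theta$.

Finally, let $J=\{k\}$. A $\delta$-node has $\alpha_k=c_k$, so a fibre that contains one and satisfies $\alpha_k\subseteq\beta_k$ contains a $\rho$-node. Conversely, $\beta_k$ takes both truth values in a fibre that contains a $\delta$-node and a $\rho$-node, so such a fibre satisfies $\alpha_k\subseteq\beta_k$. Hence both directions go through after the replacement.
\end{proof}

\begin{proposition}\label{partition}
Let $\mathcal{J}$ be a partition of $\{1,\ldots,n\}$ into intervals. Then $\bar\alpha\subseteq\bar\beta$ is equivalent to
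\[
\bigwedge_{J\in\mathcal J}\ \bigwedge_{\bar c\in\{0,1\}^J}\theta_{J,\bar c}.
\]
\end{proposition}

\begin{proof}
The atom implies each conjunct by Lemma~\ref{blocklemma}. Assume that $T$ satisfies the conjunction, and let $w\in T$. If $\bar\alpha(w)=\bar\beta(w)$, then $w$ is its own witness. Otherwise let $J\in\mathcal J$ contain the first position at which these tuples differ, and let $\bar c$ be the restriction of $\bar\alpha(w)$ to $J$. Then $w$ is a $\delta_{J,\bar c}$-node, and it has a witness in $T$ by Lemma~\ref{blocklemma}.
\end{proof}

The partition with a single interval gives essentially the known definition \cite{yang,LV,AHY}. We record its cost for later use.

\begin{corollary}\label{oneblock}
An inclusion atom $\iota$ of arity $n$ is equivalent to a formula of $\MLN$ with $2^n$ occurrences of $\nop$, length $O(2^n|\iota|)$, and the same modal depth.
\end{corollary}

The partition into singletons gives the main result of this section.

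\begin{theorem}\label{sharing}
The atom $p_1\ldots p_n\subseteq q_1\ldots q_n$ is equivalent to
\begin{enumerate}[(a)]
\item a formula of $\MLN$ of size $O(n^2)$ in which $\nop$ is applied only to literals, and
\item a formula of $\MINC$ of size $O(n^2)$ whose only atoms are $p_k\subseteq q_k$ for $1\le k\le n$.
\end{enumerate}
More generally, every formula of $\MINCN$ of size $s$ is equivalent to a formula of $\MLN$ of size $O(s^2)$, and every formula of $\MINC$ of size $s$ is equivalent to one of size $O(s^2)$ with only unary atoms.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{partition} to an atom $\bar\alpha\subseteq\bar\beta$ and the partition into singletons. There are $2n$ conjuncts. By Lemma~\ref{fib}(ii), each of them has $O(n)$ subformulas besides those of the arguments and their negations. The operator $\nop$ occurs only in the formulas $\nop\beta_k$ and $\nop\neg\beta_k$, and by Lemma~\ref{blocklemma} these can be replaced by $\alpha_k\subseteq\beta_k$. This proves (a) and (b).

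For the general statement, replace each atom by its definition. The negations of the arguments contribute at most $s$ new subformulas in all. If the distinct atoms have arities $n_1,\ldots,n_t$, then $\sum_j n_j\le s$, so their definitions contribute $O(\sum_j n_j^2)=O(s^2)$ further subformulas.
\end{proof}

\section{The length of an inclusion atom}

We now show that Proposition~\ref{partition} also yields definitions that have asymptotically the least possible number of literals. Let $L(n)$ be the minimum of $\lit(\varphi)$ over all $\varphi\in\MLN$ that are equivalent to $p_1\ldots p_n\subseteq q_1\ldots q_n$. Put $t_0=1$ and $t_{h+1}=2^{t_h}$, and let $\log^*n$ be the least $h$ with $t_h\ge n$.

\begin{lemma}\label{lengthupper}
$L(n)\le(n+16\log^*n+16)\,2^n$.
\end{lemma}

\begin{proof}
Consider an interval $J=\{a+1,\ldots,b\}$ whose cardinality $j=b-a$ is at most $2^a$. With $\alpha_i=p_i$ and $\beta_i=q_i$ in Definition~\ref{block}, we have
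\[
\lit(\rho_{J,\bar c})=j,\qquad\lit(\delta_{J,\bar c})=4a+2j,\qquad\lit(\mu_i)=2j+2 .
\]
We apply Lemma~\ref{fib}(iii) first to $q_1,\ldots,q_a$ and then to $\mu_{b+1},\ldots,\mu_n$, and obtain
\[
\lit(\theta_{J,\bar c})\le4a+2j+2^{n-b}\bigl(2^a(j+2)+4j+4\bigr).
\]
Since $a$, $j$ and $1$ are all at most $2^a$, the sum over the $2^j$ tuples $\bar c$ is at most
\[
2^j(4a+2j)+2^n(j+2)+2^{n-a}(4j+4)\ \le\ 6\cdot2^n+(j+2)2^n+8\cdot2^n\ =\ (j+16)\,2^n .
\]
Now take the partition with end points $a_0=0$ and $a_{h+1}=\min\{n,a_h+2^{a_h}\}$. By induction $a_{h+1}\ge\min\{n,t_h\}$, so it has at most $\log^*n+1$ intervals. Their cardinalities add up to $n$, and the claim follows from Proposition~\ref{partition}.
\end{proof}

For the lower bound we refine the argument of \cite{HS}, which is based on winning strategies in the semantic game. We only need models in which $R$ is the identity relation. In such a model, a \emph{strategy} for $\varphi\in\MLN$ and $T$ is a function $F$ from the nodes of the syntax tree of $\varphi$ to teams that satisfies the following conditions:
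\begin{enumerate}[i)]
\item $F(\varphi)=T$, and $F(\psi)\models\psi$ for every literal $\psi$;
\item the children of a node $\psi$ labelled by $\land$, $\Diamond$ or $\Box$ are mapped to $F(\psi)$;
\item $F(\psi_1\lor\psi_2)=F(\psi_1)\cup F(\psi_2)$;
\item $F(\psi)\subseteq F(\nop\psi)$;
\item if $F(\nop\psi)\ne\emptyset$, then $F(\psi)\ne\emptyset$.
\end{enumerate}
By \cite[Lemma 5.2]{HS}, a strategy exists if and only if $T\models\varphi$. If $T\models\varphi$, one is obtained by working from the root downwards while maintaining $F(\psi)\models\psi$. By closure under unions we may always choose $F(\psi)$ to be the largest subteam of $F(\nop\psi)$ that satisfies $\psi$. We call a strategy obtained in this way \emph{greedy}.

\begin{lemma}\label{lengthlower}
Let $\varphi\in\MLN$ be equivalent to $p_1\ldots p_n\subseteq q_1\ldots q_n$, and let $1\le i\le n$. Then the symbols $p_i$ and $q_i$ together have at least $2^n$ occurrences in $\varphi$.
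\end{lemma}

\begin{proof}
For $x\in\{0,1\}^n$, let $x'$ be $x$ with the $i$-th bit flipped. Let $K$ have domain $W=\{0,1\}^n$ and the identity as its accessibility relation, let $\bar p(x)=x$ and $\bar q(x)=x'$, and let all other symbols be false. The only witness for $x'$ is $x$. Hence each pair $e=\{x,x'\}$ satisfies $\varphi$, but no team $W\setminus\{x\}$ does.

Choose a greedy strategy $F_e$ for each pair $e$, and let $F(\psi)=\bigcup_eF_e(\psi)$. Then $F$ is a strategy for $W$. As the pairs are disjoint, $F(\psi)\cap e=F_e(\psi)$.

Fix $x\in W$ and let $e=\{x,x'\}$. The function $\psi\mapsto F(\psi)\setminus\{x\}$ satisfies (i)--(iv) for the team $W\setminus\{x\}$, so it must violate (v). Thus there is a node $\nop\psi_x$ such that $F(\psi_x)=\{x\}$ and $F(\nop\psi_x)$ contains some $z\ne x$. Condition (v) for the pair containing $z$ shows that this pair meets $F(\psi_x)$, whence $z=x'$. Therefore
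\[
F_e(\nop\psi_x)=e\qquad\text{and}\qquad F_e(\psi_x)=\{x\}.
\]
Since $F_e$ is greedy, $\{x\}\models\psi_x$ and $\{x'\}\not\models\psi_x$. The nodes $x$ and $x'$ are their own only successors, and they differ only on $p_i$ and $q_i$. Hence $p_i$ or $q_i$ occurs in $\psi_x$.

By (ii)--(iv), the values of $F$ decrease along every branch of the syntax tree. So for $x\ne y$ the node $\psi_y$ does not lie in the subtree of $\psi_x$. We have thus found $2^n$ disjoint subtrees, each of which contains $p_i$ or $q_i$.
\end{proof}

Summing over $i$ and using Lemma~\ref{lengthupper}, we obtain the following.

\begin{theorem}\label{length}
For all $n\ge1$ we have $n2^n\le L(n)\le(n+16\log^*n+16)\,2^n$. In particular, $L(n)=(1+o(1))\,n2^n$.
\end{theorem}

\section{A lower bound for the converse translation}

By Theorem~\ref{sharing}, inclusion atoms can be eliminated with little growth in size. In this section we prove that eliminating $\nop$ can be doubly exponentially expensive. We use the formulas
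\[
\sigma_n:=\nop\Box\Diamond\Box\,\Fib(p_1,\ldots,p_n;\nop r)\qquad\text{and}\qquad\tau_n:=\nop\Box\Diamond\Box\,(p_1\ldots p_n\subseteq q_1\ldots q_n).
\]
The first belongs to $\MLN$ and has size $5n+6$. The second belongs to $\MINCN$ and has length $2n+5$.

The operator $\nop$ allows one node of a team to make a formula true on behalf of all the others. The next lemma shows that in $\MINC$ a node $v$ cannot do this for a node $u$ that has all the successors of $v$, unless some argument of an atom tells them apart.

\begin{lemma}\label{absorb}
Let $\psi\in\MINC$. Let $u$ and $v$ be nodes such that $R[\{v\}]\subseteq R[\{u\}]$ and $\alpha(u)=\alpha(v)$ for every argument $\alpha$ of an atom in $\psi$. If $\{u,v\}\models\psi$, then $\{u\}\models\psi$.
\end{lemma}

\begin{proof}
We use induction on $\psi$. The cases of literals and conjunctions are clear.
\begin{enumerate}[-]
\item Let $\psi=\psi_1\lor\psi_2$. For some $i$, the team assigned to $\psi_i$ contains $u$, and so it is $\{u\}$ or $\{u,v\}$. In both cases $\{u\}\models\psi_i$, in the latter by the induction hypothesis. We assign the empty team to the other disjunct.
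\item Let $\psi$ be $\bar\alpha\subseteq\bar\beta$. Then $\bar\alpha(u)$ equals $\bar\beta(u)$ or $\bar\beta(v)$, and these two tuples are the same.
\item Let $\psi=\Box\chi$. Then the claim holds because $R[\{u,v\}]=R[\{u\}]$.
\item Let $\psi=\Diamond\chi$, and let $\{u,v\}[R]S$ with $S\models\chi$. Then $S\subseteq R[\{u\}]$ and $u$ has a successor in $S$, whence $\{u\}[R]S$.\qedhere
\end{enumerate}
\end{proof}

Suitable nodes $u$ and $v$ are found by counting sets of subformulas, a familiar device in proofs of modal succinctness; compare \cite{KMSV17}.

\begin{theorem}\label{double}
Every formula of $\MINC$ that is equivalent to $\sigma_n$ or to $\tau_n$ has at least
\[
\binom{2^n-1}{2^{n-1}}\ \ge\ 2^{2^n-n-1}
\]
distinct subformulas that belong to $\ML$.
\end{theorem}

\begin{proof}
Let $X=\{0,1\}^n\setminus\{\bar0\}$, let $\cB$ be the family of all subsets of $X$ with $2^{n-1}$ elements, and let $m=|\cB|$. The number $m$ is a largest one among the $2^n$ binomial coefficients whose sum is $2^{2^n-1}$. This gives the displayed inequality.

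We define a Kripke model with the following nodes. Proposition symbols are false unless stated otherwise.
\begin{itemize}
\item For each $x\in X$ there are two nodes $d_x$ and $s_x$ without successors. We set $\bar p(d_x)=\bar p(s_x)=\bar q(s_x)=x$ and $r(s_x)=1$.
\item For each $B\in\cB$ there is a node $d_B$ with successors $d_x$, $x\in B$, a node $s_B$ with successors $s_x$, $x\in B$, and a node $k_B$ whose only successor is $s_B$.
\item For each $\cA\subseteq\cB$ there is a node $t_{\cA}$ with successors $d_B$, $B\in\cA$.
\end{itemize}
Let $\chi$ be either $\Fib(\bar p;\nop r)$ or $\bar p\subseteq\bar q$. Note that $\bar q(d_x)=\bar0\notin X$. Hence for both choices, and for every team $U$ of nodes of the first kind,
\begin{equation}\label{leaves}
U\models\chi\quad\iff\quad\text{for all $x\in X$, if $d_x\in U$ then $s_x\in U$.}
\end{equation}

Assume towards a contradiction that $\psi\in\MINC$ is equivalent to $\nop\Box\Diamond\Box\chi$, and that the set $\Sigma$ of its $\ML$-subformulas has fewer than $m$ elements. There are $2^m$ nodes $t_\cA$, so there are $\cA\ne\cA'$ such that $t_\cA$ and $t_{\cA'}$ agree on all formulas in $\Sigma$. By symmetry we may assume that there is some $B\in\cA\setminus\cA'$. Add two nodes $u$ and $v$, at which all symbols are false, with
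\[
R[\{v\}]=\{k_B,t_\cA\}\qquad\text{and}\qquad R[\{u\}]=\{k_B,t_\cA,t_{\cA'}\}.
\]
This does not change truth values at the old nodes.

The nodes $u$ and $v$ agree on every formula in $\Sigma$. This is clear for literals, and it is preserved by $\land$ and $\lor$. If $\Diamond\alpha$ or $\Box\alpha$ is in $\Sigma$, then $\alpha\in\Sigma$, and the additional successor $t_{\cA'}$ of $u$ agrees with $t_\cA$ on $\alpha$. Thus Lemma~\ref{absorb} applies to $\psi$, $u$ and $v$.

We have $\{k_B,t_\cA\}[R]\{s_B,d_B\}$, and $\{s_B,d_B\}\models\Box\chi$ by \eqref{leaves}. Hence $\{v\}\models\Box\Diamond\Box\chi$, and so $\{u,v\}\models\psi$. By Lemma~\ref{absorb}, $\{u\}\models\psi$, which means that $\{u\}\models\Box\Diamond\Box\chi$.

Consequently there is a team $S$ with $\{k_B,t_\cA,t_{\cA'}\}[R]S$ and $R[S]\models\chi$. It contains a successor $d_{B'}$ of $t_{\cA'}$. Here $B'\in\cA'$, so $B'\ne B$. Since $|B'|=|B|$, there is $x\in B'\setminus B$. Then $d_x\in R[S]$. But $s_B$ is the only node of the form $s_C$, $C\in\cB$, in $S$, and therefore $s_x\notin R[S]$. This contradicts \eqref{leaves}.
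\end{proof}

We show next that the bound cannot be substantially improved, either for these formulas or for any others.

\begin{theorem}\label{doubleupper}
Every formula of $\MINCN$ of size $s$ is equivalent to a formula of $\MINC$ of length $2^{2^{O(s)}}$ with only unary atoms. For $\sigma_n$ and $\tau_n$, length $2^{2^n+O(n)}$ suffices.
\end{theorem}

\begin{proof}
First let $\varphi\in\MLN$ have length $\ell$ and $k$ occurrences of $\nop$. We claim that $\varphi$ is equivalent to
\[
\bigvee_{(\alpha,\Gamma)\in N(\varphi)}\Bigl(\alpha\land\bigwedge_{\gamma\in\Gamma}(\top\subseteq\gamma)\Bigr).
\]
A team satisfies the disjunct of $(\alpha,\Gamma)$ if and only if it is empty or matches $(\alpha,\Gamma)$. So by Lemma~\ref{nf}, a team satisfying $\varphi$ satisfies some disjunct, and hence the disjunction. Conversely, a team satisfying the disjunction is a union of teams satisfying $\varphi$, and so it satisfies $\varphi$. The disjunction has length $O(2^k\ell^3)$.

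A formula of $\MINCN$ of size $s$ has length less than $2^s$ and atoms of arity at most $s$. By Corollary~\ref{oneblock} it is equivalent to a formula of $\MLN$ with $k\le\ell\le2^{O(s)}$. For $\sigma_n$ itself, and for the translation of $\tau_n$, we have $k=2^n+1$ and $\ell=O(n2^n)$.
\end{proof}

\begin{remark}
The formula $\sigma_n$ has only two distinct subformulas of the form $\nop\psi$. This is the least number for which a blow-up can occur. If a formula of $\MLN$ has just one such subformula, then $\psi\in\ML$, and $\nop\psi$ can be replaced by $\top\subseteq\psi$.
\end{remark}

\section{Satisfiability with unary inclusion atoms}

In this section we determine the complexity of satisfiability for both representations of formulas. We use two standard facts on $\ML$ \cite{ladner,BRV}. Its satisfiability problem is PSPACE-complete, and a satisfiable formula of length $\ell$ and modal depth $d$ has a tree model with at most $(\ell+1)^d$ nodes.

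\begin{lemma}\label{sat}
A formula $\varphi\in\MLN$ is satisfiable if and only if there is $(\alpha,\Gamma)\in N(\varphi)$ such that each formula in $\Gamma\cup\{\alpha\}$ is satisfiable.
\end{lemma}

\begin{proof}
A nonempty team that matches $(\alpha,\Gamma)$ contains a node satisfying any given one of these formulas. Conversely, take a pointed model for each of them, and form the disjoint union. The distinguished nodes form a nonempty team, and it matches $(\alpha,\Gamma)$ by Lemma~\ref{nf}(i).
\end{proof}

The next theorem answers the question of \cite{HS}. A related result in the propositional setting is the NP-completeness of satisfiability with the nonemptiness atom, proved by Anttila, Kontinen and Yang \cite{AKY}.

\begin{theorem}\label{pspace}
For formulas written as strings, satisfiability is PSPACE-complete for $\MLN$, and for $\MINC$ with atoms of arity at most $k$, for every fixed $k\ge1$.
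\end{theorem}

\begin{proof}
By flatness, hardness is inherited from $\ML$. By Corollary~\ref{oneblock}, atoms of arity at most $k$ can be eliminated in polynomial time. For $\varphi\in\MLN$, we guess a pair in $N(\varphi)$ and test its formulas for satisfiability one by one. This is correct by Lemma~\ref{sat}, and it uses polynomial space by Lemma~\ref{nf}. The claim follows from Savitch's theorem.
\end{proof}

Theorem~\ref{sharing} and the result of \cite{HKMV} already imply that unary atoms become EXPTIME-hard when subformulas are shared. We prove that the complexity is in fact NEXPTIME, by a reduction from \emph{dependency quantified Boolean formulas}. An instance of this problem consists of a propositional formula $\beta(x_1,\ldots,x_n,y_1,\ldots,y_k)$ and sets $D_1,\ldots,D_k\subseteq\{1,\ldots,n\}$. It is \emph{true} if there are functions $f_j:\{0,1\}^n\to\{0,1\}$, with $f_j$ depending only on the positions in $D_j$, such that $\beta(\bar a,f_1(\bar a),\ldots,f_k(\bar a))=1$ for all $\bar a\in\{0,1\}^n$. Deciding whether an instance is true is NEXPTIME-complete \cite{PRA}.

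The idea of the reduction is as follows. The successors of one $\neg r$-node encode the functions $f_j$. The $r$-nodes of the team carry assignments, and they tell a shared subformula which assignment it has to check.

\begin{theorem}\label{nexp}
For formulas given as directed acyclic graphs, satisfiability is NEXPTIME-complete for each of $\MLN$, $\MINC$ and $\MINCN$. Hardness holds already for formulas of $\MLN$ of modal depth one in which $\nop$ is applied only to $r$ and $\neg r$, and for formulas of $\MINC$ of modal depth one whose only atoms are $\top\subseteq r$ and $\top\subseteq\neg r$.
\end{theorem}

\begin{proof}
For the upper bound, let the input have size $s$. By Corollary~\ref{oneblock}, we can compute in exponential time an equivalent $\varphi\in\MLN$ of length $2^{O(s)}$ and modal depth at most $s$. We guess $(\alpha,\Gamma)\in N(\varphi)$ and, for each formula in $\Gamma\cup\{\alpha\}$, a model with $2^{O(s^2)}$ nodes, and we check these models. This is correct by Lemmas~\ref{nf} and~\ref{sat}.

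For the lower bound, fix an instance $\beta,D_1,\ldots,D_k$, with $\beta$ in negation normal form. For a symbol $z$, let
\[
\All(z;\theta):=\bigl((r\land\neg z)\lor((\neg r\lor z)\land\theta)\bigr)\ \land\ \bigl((r\land z)\lor((\neg r\lor\neg z)\land\theta)\bigr).
\]
By flatness, both splits are forced. Let $\All(\bar x\bar y;\theta)$ be the result of applying this construction once for each of $x_1,\ldots,x_n,y_1,\ldots,y_k$. Then $T\models\All(\bar x\bar y;\theta)$ if and only if $\theta$ holds in all the teams
\[
T_{\bar a\bar b}:=\{w\in T\mid r(w)=0,\text{ or }\bar x(w)=\bar a\text{ and }\bar y(w)=\bar b\},\qquad\bar a\in\{0,1\}^n,\ \bar b\in\{0,1\}^k .
\]
We define further
\begin{align*}
\test(\alpha)&:=(\neg r\lor\alpha)\land\nop r,\qquad
\varepsilon_i:=\Fib(x_i;\nop r),\qquad
\nu_i:=\Fib(x_i\leftrightarrow r;\nop r),\\
\lambda_j^0&:=\test(\neg y_j)\land\Diamond\Bigl((r\lor y_j)\land\bigwedge_{i\in D_j}\varepsilon_i\Bigr),\\
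\lambda_j^1&:=\test(y_j)\land\Box\Bigl(r\lor\neg y_j\lor\bigvee_{i\in D_j}\nu_i\Bigr),\\
\lambda&:=\test(\beta)\lor\bigvee_{j=1}^k(\lambda_j^0\lor\lambda_j^1),\\
\kappa&:=(\neg r\land\Box\neg r)\lor\Bigl(r\land\Box r\land\bigwedge_{i=1}^n\bigl((x_i\land\Box x_i)\lor(\neg x_i\land\Box\neg x_i)\bigr)\Bigr),\\
\varphi&:=\kappa\land\nop\neg r\land\All(\bar x\bar y;\lambda).
\end{align*}
The graph of $\varphi$ can be computed in polynomial time, and $\varphi$ has the form stated in the theorem. Replacing $\nop r$ and $\nop\neg r$ by $\top\subseteq r$ and $\top\subseteq\neg r$ gives an equivalent formula of $\MINC$.

Let $U$ be a nonempty team in which all $r$-nodes have $x_i=a_i$. The formula $x_i\leftrightarrow r$ has the value of $x_i$ at $r$-nodes, and the opposite value at $\neg r$-nodes. Hence Lemma~\ref{fib} gives:
\begin{enumerate}
\item[(E)] $U\models\varepsilon_i$ if and only if $U$ has an $r$-node and all its $\neg r$-nodes have $x_i=a_i$;
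\item[(N)] $U\models\nu_i$ if and only if $U$ has an $r$-node and all its $\neg r$-nodes have $x_i\ne a_i$.
\end{enumerate}
We prove that $\varphi$ is satisfiable if and only if the instance is true.

Assume first that $T\models\varphi$ and $T\ne\emptyset$. Then $T$ contains a $\neg r$-node $m$, and by $\kappa$ all successors of $m$ are $\neg r$-nodes. Let $f_j(\bar a)=1$ if $m$ has a successor that satisfies $y_j$ and has $x_i=a_i$ for all $i\in D_j$, and let $f_j(\bar a)=0$ otherwise. Clearly $f_j$ depends only on the positions in $D_j$.

Fix $\bar a$, and let $b_j=f_j(\bar a)$ for all $j$. Since $T_{\bar a\bar b}\models\lambda$, some team $S\subseteq T_{\bar a\bar b}$ containing $m$ satisfies $\test(\beta)$ or one of the formulas $\lambda_j^0$ and $\lambda_j^1$. If $S\models\test(\alpha)$ for a propositional formula $\alpha(\bar x,\bar y)$, then $S$ contains an $r$-node satisfying $\alpha$, and so $\alpha(\bar a,\bar b)=1$. Moreover, by $\kappa$ every $r$-node of $R[S]$ is a successor of an $r$-node of $S$, and so it has $\bar x=\bar a$.
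\begin{enumerate}[-]
\item Suppose that $S\models\lambda_j^0$. Then $b_j=0$. The team chosen for $\Diamond$ contains a successor of $m$. This successor satisfies $y_j$, and by (E) it has $x_i=a_i$ for all $i\in D_j$. Thus $f_j(\bar a)=1$, a contradiction.
\item Suppose that $S\models\lambda_j^1$. Then $b_j=1$, so $m$ has a successor $m'$ that satisfies $y_j$ and has $x_i=a_i$ for all $i\in D_j$. In the split of $R[S]$, the node $m'$ cannot be assigned to $r$ or to $\neg y_j$, and by (N) it cannot be assigned to any $\nu_i$ with $i\in D_j$. This is again a contradiction.
\end{enumerate}
Hence $S\models\test(\beta)$, and $\beta(\bar a,\bar b)=1$. As $\bar a$ was arbitrary, the instance is true.

Assume then that the functions $f_1,\ldots,f_k$ make the instance true. We construct a model as follows. There is a $\neg r$-node $m$. For each $\bar a$, it has a successor $m_{\bar a}$, which is a $\neg r$-node with $\bar x=\bar a$ and $y_j=f_j(\bar a)$ for all $j$. For each $\bar a$ and $\bar b$ there is an $r$-node $w_{\bar a\bar b}$ with $\bar x=\bar a$ and $\bar y=\bar b$, which is its own successor. There are no other edges. Let $T$ consist of $m$ and all the nodes $w_{\bar a\bar b}$. Then $T\models\kappa\land\nop\neg r$ and $T_{\bar a\bar b}=\{m,w_{\bar a\bar b}\}$. It remains to show that this team satisfies one of the disjuncts of $\lambda$.
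\begin{enumerate}[-]
\item If $b_j=f_j(\bar a)$ for all $j$, then it satisfies $\test(\beta)$.
\item If $b_j=0$ and $f_j(\bar a)=1$ for some $j$, then it satisfies $\lambda_j^0$. By (E), we can choose the team $\{m_{\bar a},w_{\bar a\bar b}\}$ for $\Diamond$.
\item If $b_j=1$ and $f_j(\bar a)=0$ for some $j$, then it satisfies $\lambda_j^1$. To split the team of successors, we assign $w_{\bar a\bar b}$ to $r$, the nodes $m_{\bar a'}$ with $f_j(\bar a')=0$ to $\neg y_j$, and the team $\{w_{\bar a\bar b}\}\cup\{m_{\bar a'}\mid a'_i\ne a_i\}$ to $\nu_i$ for each $i\in D_j$. The last team satisfies $\nu_i$ by (N). All successors are covered, because $f_j(\bar a')=1$ implies that $\bar a'$ and $\bar a$ differ at a position in $D_j$.
\end{enumerate}
Thus $T\models\varphi$.
\end{proof}

\section{Concluding remarks}

We have determined how far the lower bound of Hella and Stumpf extends. As a bound on strings it can be raised to $n2^n$ literals, and asymptotically no further. As a bound on distinct subformulas it fails, since size $O(n^2)$ is enough. In the latter measure it is the translation from $\MLN$ to $\MINC$ that is expensive, and its worst-case cost is doubly exponential. We have also seen that sharing, which is harmless for the complexity of basic modal logic, raises satisfiability with unary inclusion atoms from PSPACE to NEXPTIME.

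We do not know whether the quadratic bound of Theorem~\ref{sharing} is optimal, or whether the term $\log^*n$ in Theorem~\ref{length} is needed. Note also that the proof of Theorem~\ref{double} relies on three levels of modal operators, which supply triply exponentially many nodes $t_\cA$. This leads to the question: in the propositional fragment, can $\nop$ be replaced by inclusion atoms with only polynomial growth in size?

\end{document}
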